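\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}

\newcommand{\epsi}{\varepsilon}
\newcommand{\opt}{\textsc{Opt}}
\newcommand{\mon}{\textsc{MSM}}
\newcommand{\uni}{\mathcal N}
\newcommand{\mat}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Linearly Many Feasible Queries Cannot Achieve $1-1/e$\\ under a Matroid Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many value queries are needed to approach the optimal ratio $1-1/e$ for monotone submodular maximization under a matroid constraint, when the function is evaluated only on feasible sets and on marginal gains to feasible sets. We prove that a randomized algorithm needs $\epsi^{-2+o(1)}$ queries per element to find a $(1-1/e-\epsi)$-approximation with constant probability, even for a partition matroid. The exponent $2$ is optimal: we give a matching algorithm for every matroid, up to logarithmic factors and an additive term independent of the ground set size. For a guarantee in expectation, $\epsi^{-1+o(1)}$ queries per element are necessary. Hence no algorithm in this model achieves $1-1/e$ with linear query complexity, and the dependence on $1/\epsi$ is exponentially worse than under a cardinality constraint.
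\end{abstract}

\section{Introduction}

\paragraph{Submodular maximization.}
Let \mon{} denote the problem of maximizing a monotone submodular function over the independent sets of a matroid of rank $k$ on $n$ elements. The greedy algorithm has ratio $1/2$ \cite{FNW}, the continuous greedy algorithm has ratio $1-1/e$ \cite{CCPV}, and no better constant is possible with polynomially many value queries \cite{NW}. What remains is to determine how many queries the optimal ratio costs.

\paragraph{Fast algorithms for \mon{}.}
Under a cardinality constraint, $O(n\log(1/\epsi))$ queries give ratio $1-1/e-\epsi$ in expectation \cite{BFS,MBKVK}. For matroids, the dependence on $n$ is now almost as good, but the dependence on $1/\epsi$ is not. Ganz Rozenman, Kulik, Schwartz and Singh \cite{GKSS} use $O(n\epsi^{-2}\log^2(1/\epsi))$ queries for partition matroids, and Terao \cite{Terao} uses $n\cdot\mathrm{poly}(1/\epsi,\log n)$ for general matroids. Both algorithms estimate expected marginal gains by sampling. Known lower bounds leave open that this sampling is unnecessary and that $O(n)$ queries give the ratio $1-1/e$ itself.

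\paragraph{Feasible queries.}
Balkanski, DiSilvio, Kuhnle and Peng \cite{BDKP} obtain ratio $1/4$ with one query per element, by an algorithm also found in \cite{DFLNZ}. It measures gains against an \emph{infeasible} set. They ask whether infeasible queries are needed for their result, and whether $1-1/e$ is achievable with $O(n)$ queries.

Call a set \emph{$c$-feasible} if deleting at most $c$ of its elements makes it independent. Evaluating independent sets and marginal gains to independent sets takes only $1$-feasible queries. This covers the greedy algorithm and its lazy and stochastic variants, the algorithm of Chakrabarti and Kale \cite{CK}, the non-oblivious local searches of \cite{FW,BF}, and the Poisson process of \cite{GKSS}. In particular, the restriction costs nothing in the ratio achievable with polynomially many queries. We consider the following question.

\begin{center}
\emph{How many feasible queries per element does it take to come within $\epsi$ of $1-1/e$?}
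\end{center}

\paragraph{Our results.}
The main result is that the cost of sampling is unavoidable. It holds for adaptive randomized algorithms with exact oracle answers, full knowledge of the matroid and unlimited computation.

\begin{theorem*}
Fix $c\ge0$ and $\eta\in(0,1)$. For all small $\epsi$ and all $n\ge 2^{\mathrm{poly}(1/\epsi)}$, an algorithm for \mon{} that finds a $(1-1/e-\epsi)$-approximation with constant probability using $c$-feasible queries makes $\Omega(n/\epsi^{2-\eta})$ queries.
\end{theorem*}

The bound is linear in the success probability, so it also applies to guarantees in expectation. For this model it gives a negative answer to the second question of \cite{BDKP}.

\begin{theorem*}
In the same setting, ratio $1-1/e-\epsi$ in expectation requires $\Omega(n/\epsi^{1-\eta})$ queries. Ratio $1-1/e$ in expectation requires $n(\log n)^{\Omega(1)}$ queries.
\end{theorem*}

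Stochastic greedy queries only feasible sets. The theorem therefore separates partition matroids from cardinality constraints exponentially in the dependence on $1/\epsi$. Finally, we show that the exponent in the first theorem is the right one.

\begin{theorem*}
There is an algorithm for \mon{} that finds a $(1-1/e-\epsi)$-approximation with probability $2/3$ using $O\big(n\epsi^{-2}\log^5(k/\epsi)+k4^k\epsi^{-2}\big)$ queries, all of them $1$-feasible.
\end{theorem*}

The hard instances have rank at most $\epsi^{-\eta}$, so the additive term is negligible on them. Our lower bounds do not cover algorithms that query sets far from feasible, such as those of \cite{BDKP,CCPV,Terao}. For those, the question of \cite{BDKP} remains open.

\subsection{Related work}

\paragraph{Query lower bounds.}
For constant ratios, Kuhnle \cite{Kuhnle} and Li, Feldman, Kazemi and Karbasi \cite{LFKK} proved a lower bound of $\Omega(n/k)$, which Peng and Rubinstein \cite{PR} raised to $\tilde\Omega(n)$. Jiang et al.\ \cite{Jiang} showed that \emph{deterministic} algorithms need $\Omega(n^{4/3})$ queries for the exact ratio $1-1/e$. These bounds allow arbitrary queries. They all hold under a cardinality constraint, where randomized algorithms reach $1-1/e$ with $O(n\log(2k))$ feasible queries. We know of no earlier superlinear bound for randomized algorithms at a ratio of at most $1-1/e$, with or without a feasibility restriction.

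\paragraph{Restricted queries.}
Norouzi-Fard et al.\ \cite{NTMZMS} proved a streaming lower bound for feasible queries, and Feldman, Norouzi-Fard, Svensson and Zenklusen \cite{FNSZ} showed that infeasible queries help in one-way communication. Pedramfar and Aggarwal \cite{PA} determine the best ratios with polynomially many queries to bases or to independent sets. For \mon{} the latter ratio is $1-1/e$.

\paragraph{Relationship to Nemhauser and Wolsey \cite{NW}.}
As in their work, we hide an optimal solution that is exposed only by a query containing several of its elements. In their instances, a single optimal element behaves exactly like any other element. That is impossible here, because our target ratio is achievable with polynomially many queries. Some optimal element must carry a signal, and we have to bury this signal in noise without destroying submodularity.

\paragraph{Relationship to trace estimation.}
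Wimmer, Wu and Zhang \cite{WWZ} showed that estimating the trace of a matrix to accuracy $\epsi$ takes $\Omega(\epsi^{-2})$ evaluations of its quadratic form. We borrow this source of hardness: our noise resembles a Gaussian quadratic form, and our signal is a shift of its trace. Submodularity forces us to replace some entries of the matrix, including the diagonal, and Lemma~\ref{lem:interp} shows that hardness survives.

\paragraph{Relationship to Ganz Rozenman et al.\ \cite{GKSS}.}
Our algorithm is a variant of their Poisson swap process, preceded by a random greedy contraction as in \cite{BFS,GKSS}. We add sequential tests to handle general matroids, and we choose the swap rates so that the guarantee holds with constant probability.

\subsection{Preliminaries}

For $f:2^\uni\to\R$, write $f(a|S)=f(S+a)-f(S)$. The function is \emph{monotone} if all marginal gains are nonnegative. It is \emph{submodular} if all second differences $f(a|S+a')-f(a|S)$, for distinct $a,a'\notin S$, are nonpositive, and \emph{supermodular} if they are all nonnegative. We assume $f(\emptyset)=0$, assume that the matroid has no loops, and denote the optimal value by $\opt$.

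In a \emph{partition matroid}, the ground set is divided into parts, and a set is independent if it has at most one element in each part. For bases $A,B$ of any matroid there is a bijection $\pi:B\to A$, equal to the identity on $A\cap B$, such that $A-\pi(d)+d$ is a base for all $d\in B$ \cite{Brualdi}. We call it an \emph{exchange map}.

We identify a set with its indicator vector $x\in\R^\uni$. Given a partition, $z_j=z_j(x)$ is the sum of the coordinates of $x$ in part $j$. A polynomial in $x$ is \emph{multi-affine} if each monomial has degree at most one in the variables of each part.

\section{A lower bound for \mon{} with feasible queries}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every integer $c\ge0$ and every $\eta\in(0,1)$ there are $\epsi_0,B_0>0$ with the following property. Let $\epsi\le\epsi_0$, $n\ge2^{\epsi^{-B_0}}$ and $Q\ge n$. For every randomized algorithm that makes at most $Q$ queries, all $c$-feasible, there is an instance of \mon{} on which it finds a $(1-1/e-\epsi)$-approximation with probability at most $\epsi^{2-\eta}Q/n$. The instance has $n$ elements and a partition matroid of rank at most $\epsi^{-\eta}$.
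\end{theorem}

Throughout this section, let
\[
L=c+1,\qquad \alpha=\eta/15,\qquad r=\lceil5/\alpha^2\rceil,\qquad b=\lceil\epsi^{-\alpha}\rceil,\qquad M=\lceil\epsi^{-7}\rceil,\qquad K=\lceil\sqrt n\rceil .
\]
Implicit constants depend only on $c$ and $\eta$. We take $\epsi$ sufficiently small, and $B_0$ so large that $n$ exceeds each quantity of the form $\exp(\epsi^{-O(1)})$ that we need. A set is \emph{thin} if it has at most $L$ elements in each part. Every $c$-feasible set is thin.

\paragraph{The idea.}
Let $O$ be a hidden base and let $\partial=\sum_{a\in O}\partial/\partial x_a$ be the derivative in its direction. The oracle will answer approximately $1-V(A)$ for a multi-affine polynomial $V$. We show that $O$ can be given value $1$ provided that $V+\partial V\approx0$ on thin sets disjoint from $O$. The symmetric solution of this equation gives every base value $1-1/e$.

To lower this value by $\epsi$, we add a signal of size $\Theta(\epsi)$ to the gain of one element $o\in O$. We then add much larger noise to all elements in the part of $o$. The noise must nearly vanish on bases, or the algorithm could profit from it. It must also be invariant in the direction of $O$, to preserve the equation. If it depended only on the counts $z_j$, it would be invariant in the direction of every base, and the algorithm could cancel it by differentiating. We therefore let it depend on random labels, which cancel on $O$ but not on the bases that the algorithm can find.

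\paragraph{Description of the matroid.}
There are $k=4rb+2b+2$ parts, of three kinds.
\begin{itemize}
\item There are two \emph{candidate parts}, called main and mirror. Their elements are \emph{candidates}.
\item For each \emph{site} $(\ell,i)\in[r]\times[b]$ there are two \emph{pairs} of \emph{context parts}. Each pair consists of a main part and a mirror part. The sites with first coordinate $\ell$ form \emph{block} $\ell$.
\item There are two groups $C_1,C_2$ of $b$ \emph{clock parts} each.
\end{itemize}
Each part has $m=\lfloor n/(2k)\rfloor$ elements, except for the main candidate part. That part has the remaining elements, at least $n/2$ of them.

\paragraph{Description of the features.}
A \emph{table} assigns a \emph{label} $T(\kappa,a)$ to each \emph{key} $\kappa\in[K]$ and each context element $a$. A label is one of the $2M$ signed coordinate vectors of $\R^M$. We call $T(\cdot,a)$ the \emph{column} of $a$.

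Fix a key $\kappa$ and a site $(\ell,i)$. Let $z,z'$ be the counts of the main parts of its two pairs. Let $\chi=\sum_a x_aT(\kappa,a)$, where $a$ ranges over both parts of the first pair, and define $\chi'$ in the same way for the second pair. Put
\[
y_{\ell i}=z-z',\qquad g_{\ell i}=z+z'-2zz',\qquad h_{\ell i}=\chi\oplus\chi'\oplus(\chi\otimes\chi').
\]
The \emph{signal} and the \emph{feature vector} are
\[
\beta(x)=b^{-r}\prod_{\ell=1}^r\sum_{i=1}^b g_{\ell i},\qquad
\phi_\kappa(x)=b^{-r}\bigotimes_{\ell=1}^r\Big[(y_{\ell i}y_{\ell j})_{i\ne j}\ \oplus\ b^{(1-\alpha)/2}(h_{\ell i})_{i\in[b]}\Big].
\]
Both are multi-affine, and $\phi_\kappa$ takes values in a Euclidean space $\mathcal H$ of dimension $\epsi^{-O(1)}$. On a thin set, all $|y_{\ell i}|$ and $\|h_{\ell i}\|$ are $O(1)$. On a base, all $y_{\ell i}$ and $g_{\ell i}$ vanish. Hence
\begin{equation}\label{eq:features}
\|\phi_\kappa\|=O(1)\ \text{ on thin sets},\qquad
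\beta=0\ \text{ and }\ \|\phi_\kappa\|=O(b^{-\alpha r/2})=O(\epsi^2)\ \text{ on bases}.
\end{equation}

Let $\mathcal F$ be the set of values that $\phi_\kappa$ takes on thin sets, over all tables. Then $|\mathcal F|\le(2M+1)^{4rbL}=e^{O(b\log b)}$. Call $\xi\in\mathcal H$ \emph{regular} if $\|\xi\|_\infty\le b$ and $|\ip\xi v|\le b\|v\|$ for all $v\in\mathcal F$. By a union bound, a standard Gaussian vector is regular with probability at least $1-e^{-b}$.

\paragraph{Description of the random choices.}
The hidden base $O$ has one element $o_j$ in each part $j$. We write $o$ for its main candidate, $o'$ for its mirror candidate, and $O^-=O-o'$.
\begin{enumerate}
\item Choose the elements of $O^-$ uniformly and independently.
\item Choose all labels uniformly and independently, with one exception. In each pair of context parts, the columns of the two elements of $O$ are negatives of each other.
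\item Independently for each candidate $d$, choose a uniform key $\kappa_d$ and a standard Gaussian $\xi_d\in\mathcal H$ conditioned on being regular.
\item Call a mirror candidate $d$ a \emph{twin} if $\kappa_d=\kappa_o$ and $\|\xi_d+\xi_o\|\le\epsi^2$. If there is a twin, let $o'$ be a uniformly random one.
\end{enumerate}

\paragraph{Description of the polynomial.}
For a set $J$ of parts and $0\le i\le|J|$, let $s_{J,i}$ be the average of $\prod_{j\in J'}z_j$ over the $i$-element subsets $J'\subseteq J$. Define
\[
E_J=\sum_{i=0}^{|J|}\frac{(-1)^i}{i!}s_{J,i},\qquad
\psi=\sum_{i=0}^{2r}\frac{(-1)^i}{(i+1)!}\,s_{C_2,i+1}\,\partial^i\beta,\qquad
G=\sum_{\text{candidates }d}x_d\ip{\xi_d}{\phi_{\kappa_d}}.
\]
On polynomials in the counts, $\partial$ acts as $\sum_j\partial/\partial z_j$, so $\psi$ does not depend on $O$. With $\gamma=b^{-5}$ and $\lambda=6\epsi\big/\int_0^1(2t(1-t))^r\,dt$, let
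\begin{equation}\label{eq:V}
V=E_{[k]}+E_{C_1}\cdot\big(\lambda\psi-\gamma G-\lambda x_o\beta\big).
\end{equation}
The factors in each product involve disjoint parts, so $V$ is multi-affine. Also $V(\emptyset)=1$. Given the table, the keys and the vectors, $V$ depends on $O$ only through $o$.

\subsection{Overview of analysis}

Let $\omega(t)=4\sum_{i=0}^{t-1}\max\{kL+1-i,0\}$. The \emph{ideal oracle} answers a thin query $A$ with
\[
1-V(A)+\epsi^2\omega(|A|).
\]
The theorem follows from two lemmata, proved in Sections~\ref{sec:realize} and~\ref{sec:hide}. The first says that the ideal oracle agrees with a valid instance until two elements of $O$ appear together.

\begin{lemma}\label{lem:realize}
If there is a twin, then there is a monotone submodular function $f$ with $f(\emptyset)=0$ such that:
\begin{enumerate}
\item[(i)] $f(O)\ge1$;
\item[(ii)] $f$ agrees with the ideal oracle on every thin set $A$ with $|A\cap O|\le1$;
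\item[(iii)] $f(A)<1-1/e-\epsi$ for every independent set $A$ with $|A\cap O|\le1$.
\end{enumerate}
\end{lemma}

The \emph{ideal run} of a deterministic algorithm is its execution against the ideal oracle, halted if it would exceed its budget or make an illegal query. We count the output as a final query, so there are at most $2Q$ queries.

\begin{lemma}\label{lem:hide}
For every deterministic algorithm, the probability that there is no twin, or that some query of the ideal run contains two elements of $O$, is $O(\epsi^{2-14\alpha}Q/n)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $\epsi^{2-\eta}Q/n<1$. Then a twin exists with probability at least $1/2$, by Lemma~\ref{lem:hide}. Condition on this event and take $f$ from Lemma~\ref{lem:realize}. Fix the random bits of the algorithm. If no query of the ideal run contains two elements of $O$, then by (ii) the run on $f$ is the ideal run. By (i) and (iii), its output is not a $(1-1/e-\epsi)$-approximation. The success probability is therefore $O(\epsi^{2-14\alpha}Q/n)\le\epsi^{2-\eta}Q/n$. Averaging over the random bits gives a fixed $f$ with the same bound.
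\end{proof}

\begin{corollary}
Fix $c$ and $\eta$. For all small $\epsi$ and $n\ge2^{\epsi^{-B_0}}$, ratio $1-1/e-\epsi$ in expectation requires at least $n/(4\epsi^{1-\eta})$ $c$-feasible queries. Ratio $1-1/e$ in expectation requires $n(\log n)^{\Omega(1)}$ such queries.
\end{corollary}
\begin{proof}
The output has value at most $\opt$. So an algorithm with expected ratio $1-1/e-\epsi$ finds a $(1-1/e-2\epsi)$-approximation with probability at least $\epsi$. Theorem~\ref{thm:lower} gives $\epsi\le(2\epsi)^{2-\eta}\max\{Q,n\}/n$, which is the first claim. For the second, take $\eta=1/2$ and $\epsi=(\log_2n)^{-1/B_0}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:realize}}\label{sec:realize}

We begin with the properties that make $E_J$ behave like an exponential.

\begin{proposition}\label{prop:E}
Let $J$ be a nonempty set of parts and let $\bar z$ be the mean of $(z_j)_{j\in J}$.
\begin{enumerate}
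\item[(a)] $\partial s_{J,i}=i\,s_{J,i-1}$ for $1\le i\le |J|$, and $E_J+\partial E_J=(-1)^{|J|}\prod_{j\in J}z_j\,/\,|J|!$.
\item[(b)] $\partial E_J/\partial z_j=-E_{J-j}/|J|$ for $j\in J$.
\item[(c)] If all $z_j\in[0,L+1]$, then $|E_J-e^{-\bar z}|\le(L+1)^2e^{L+1}/|J|$.
\end{enumerate}
\end{proposition}
\begin{proof}
Parts (a) and (b) follow from $\partial s_{J,i}/\partial z_j=\frac{i}{|J|}s_{J-j,i-1}$. For (c), $\bar z^{\,i}$ is the expected product of $i$ counts drawn with replacement. A part is repeated with probability at most $\binom i2/|J|$. Hence $|s_{J,i}-\bar z^{\,i}|\le\binom i2(L+1)^i/|J|$ for all $i$, where $s_{J,i}=0$ for $i>|J|$. Divide by $i!$ and sum.
\end{proof}

The next lemma plants an optimal solution behind any small perturbation of $E_{[k]}$ that nearly solves $V+\partial V=0$.

\begin{lemma}\label{lem:extend}
Let $k$ be large in terms of $L$, and let $a_0=e^{-L-1}/2$. Let $V=E_{[k]}+P$, where $P$ is multi-affine, $P(\emptyset)=0$, and $|P|\le a_0/(32k^3)$ on thin sets. Suppose that $|V+\partial V|\le\rho$ on thin sets disjoint from $O$. Then there is a monotone submodular $f$ with $f(O)\ge1$ and $f(A)=1-V(A)+\rho\,\omega(|A|)$ for all thin $A$ with $|A\cap O|\le1$.
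\end{lemma}
\begin{proof}
For $D\subseteq\uni\setminus O$, let $\theta_i(D)=\min\{z_i(D),L+\frac12\}$. Let $\hat D$ be the thin set obtained from $D$ by emptying each part in which $D$ has more than $L$ elements. For each part $j$, define
\[
W_j(D)=\frac1kE_{[k]-j}\big(\theta(D)\big)-\frac{\partial P}{\partial x_{o_j}}(\hat D),
\]
where the first term is evaluated at the counts $\theta(D)$. If $D$ is thin, then $W_j(D)=-\frac{\partial V}{\partial x_{o_j}}(D)$.

We claim that $W_j$ is positive, nonincreasing and supermodular. It does not depend on part $j$. Its second term is a difference of two values of $P$ on thin sets. So this term, its first differences and its second differences are all at most $a_0/(4k^3)$ in absolute value. By Proposition~\ref{prop:E}(c), $E_J(\theta)\ge a_0$ whenever $|J|\ge k-3$, and thus $W_j>0$. For the differences we use Proposition~\ref{prop:E}(b), and add elements to parts other than $j$.
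\begin{itemize}
\item Adding an element to a part $i$ with $z_i>L$ changes neither $\theta$ nor $\hat D$. All differences involving such a part vanish.
\item Adding an element to a part with $z_i\le L$ raises $\theta_i$ by at least $1/2$. This lowers the first term by at least $a_0/(2k^2)$.
\item For two distinct parts with counts at most $L$, the second difference of the first term is at least $a_0/(4k^3)$.
\item For two elements of one part with $z_i\le L-2$, both terms are affine in that part, so the second difference is zero.
\item For two elements of one part with $z_i\in\{L-1,L\}$, the second difference of $\theta_i$ is $-1/2$. That of the first term is therefore at least $a_0/(2k^2)$.
\end{itemize}
In every case with a nonzero difference, the first term dominates. This proves the claim.

It follows that
\[
U(A)=\sum_{j:\ o_j\notin A}W_j(A\setminus O)
\]
is nonincreasing and supermodular. Indeed, its second difference is zero for two elements of $O$, and it is $W_j(D)-W_j(D+a)\ge0$ for $o_j$ and $a\notin O$, where $D=A\setminus O$.

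Call $A$ \emph{plain} if it is thin and $|A\cap O|\le1$. Adding $o_j$ to a thin set $D\subseteq\uni\setminus O$ lowers both $V$ and $U$ by $W_j(D)$. Hence every plain $A$ satisfies
\[
V(A)-U(A)=(V+\partial V)(A\setminus O).
\]
Let $\mathrm{err}(A)$ be this quantity for plain $A$, and $0$ otherwise. Define
\[
f(A)=1-U(A)-\mathrm{err}(A)+\rho\,\omega(|A|).
\]
At a set of size at most $kL$, the first and second differences of $\mathrm{err}$ are at most $4\rho$ in absolute value. There the first difference of $\omega$ is at least $4$ and its second difference is $-4$. At larger sets the differences of $\mathrm{err}$ vanish, and $\omega$ is constant. So $f$ is monotone and submodular. It has the required values on plain sets, and $U(O)=\mathrm{err}(O)=0$ gives $f(O)\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
We apply Lemma~\ref{lem:extend} to \eqref{eq:V} with $\rho=\epsi^2$. On thin sets, $E_{C_1}$, all $\partial^i\beta$ and $\psi$ are $O(1)$. Regularity and \eqref{eq:features} give $G=O(b)$. Thus $P=O(\epsi+b^{-4})=o(k^{-3})$.

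Next we compute $\partial V$. Since $\partial^{2r+1}\beta=0$, Proposition~\ref{prop:E}(a) shows that the sum for $\partial\psi$ telescopes to $\beta$. We have $\partial y_{\ell i}=1-1=0$. We also have $\partial\chi=\partial\chi'=0$ for every key, because the two elements of $O$ in a pair have opposite columns. Hence $\partial\phi_\kappa=0$, and
\[
\partial G=\ip{\xi_o+\xi_{o'}}{\phi_{\kappa_o}}=O(\epsi^2)\quad\text{on thin sets}.
\]
On a thin set disjoint from $O$ we have $x_o=0$ and $\partial(x_o\beta)=\beta$. Therefore
\[
V+\partial V=(E_{[k]}+\partial E_{[k]})+(E_{C_1}+\partial E_{C_1})(\lambda\psi-\gamma G)+E_{C_1}(\lambda\beta-\gamma\,\partial G-\lambda\beta).
\]
By Proposition~\ref{prop:E}(a), this is $O(L^b/b!+\gamma\epsi^2)$, which is at most $\epsi^2$ in absolute value. Lemma~\ref{lem:extend} now gives (i) and (ii).

For (iii), extend $A$ to a base $B$ using elements outside $O$. All counts of $B$ equal $1$, so $E_{[k]}(B)$ and $E_{C_1}(B)$ are $1/e+O(1/b!)$. When all counts equal $1-t$, the signal is $(2t(1-t))^r$. Taylor's formula gives
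\[
\psi(B)=\int_0^1\sum_{i=0}^{2r}\frac{(-t)^i}{i!}\,\partial^i\beta(B)\,dt=\int_0^1(2t(1-t))^r\,dt,
\]
so $\lambda\psi(B)=6\epsi$. By \eqref{eq:features} and regularity, $\beta(B)=0$ and $\gamma G(B)=O(\epsi^2)$. Hence
\[
f(A)\le f(B)=1-\frac1e-\frac{6\epsi}e+O(k^2\epsi^2)<1-\frac1e-\epsi.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hide}}\label{sec:hide}

The proof has three steps.
\begin{enumerate}
\item On any few sets, the signal can be imitated by a short shift of the noise vector (Section~\ref{sec:interp}).
\item If all columns were independent, the algorithm could therefore not single out $o$ (Section~\ref{sec:signal}).
\item The opposite columns are too rare to make a difference (Section~\ref{sec:columns}).
\end{enumerate}

\subsubsection{Imitating the signal}\label{sec:interp}

\begin{lemma}\label{lem:interp}
Fix a table and a key $\kappa$. Let $\mathcal S$ be a family of at most $p$ independent sets of context elements. Suppose that the elements appearing in $\mathcal S$ have pairwise orthogonal labels under $\kappa$. Then there is $v\in\mathcal H$ with $\|v\|^2\le64^rp^{1+\alpha}$ and $\ip v{\phi_\kappa(S)}=\beta(S)$ for all $S\in\mathcal S$.
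\end{lemma}
\begin{proof}
Let $Y(S)=\bigotimes_{\ell}(y_{\ell i}(S))_{i\in[b]}$, a vector indexed by $[b]^r$. Let $\Pi$ be the orthogonal projection onto the span of $\{Y(S):S\in\mathcal S\}$. Its operator norm is at most $1$, and its Frobenius norm satisfies $\|\Pi\|_F^2\le p$. On independent sets $g_{\ell i}=y_{\ell i}^2$, so on $\mathcal S$ we have
\[
b^r\beta=\|Y\|^2=Y^\top\Pi Y.
\]
If two indices in $[b]^r$ differ in every block, the corresponding monomial of this quadratic form is a coordinate of $b^r\phi_\kappa$. We use the labels to express the other monomials.

\emph{Grouping the entries.}
Fix $I\subseteq[r]$. For $u\in[b]^I$, let $\Pi^u$ be the principal submatrix of $\Pi$ on the indices that equal $u$ in the blocks of $I$. Let $Y_I=\bigotimes_{\ell\notin I}(y_{\ell i})_{i\in[b]}$, with $Y_{[r]}=1$. For each $\ell\notin I$, choose a uniformly random subset $B_\ell\subseteq[b]$. Let $R$ and $R'$ be the coordinate projections onto $\prod_\ell B_\ell$ and $\prod_\ell([b]\setminus B_\ell)$. An entry of $\Pi^u$ survives in $R\Pi^uR'$ with probability $4^{|I|-r}$ if its two indices differ in every block outside $I$. Otherwise it never survives. Grouping the entries of $\Pi$ by the set $I$ of blocks where their indices agree, we obtain
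\begin{equation}\label{eq:split}
b^r\beta=\sum_{I\subseteq[r]}4^{r-|I|}\,\E[F_I]\quad\text{on }\mathcal S,\qquad\text{where}\quad
F_I=\sum_{u\in[b]^I}\Big(\prod_{\ell\in I}y_{\ell u_\ell}^2\Big)\,Y_I^\top R\Pi^uR'Y_I .
\end{equation}

\emph{Expressing $F_I$.}
Fix $I$ and the sets $B_\ell$. An \emph{atom} at a site is a nonempty independent subset of the two main parts of that site, consisting of elements that appear in $\mathcal S$. Put $c_\tau=1$ if $|\tau|=1$ and $c_\tau=-2$ if $|\tau|=2$. For $S\in\mathcal S$,
\[
y_{\ell i}^2(S)=\sum_{\tau\text{ at }(\ell,i)}c_\tau\mathbf 1[\tau\subseteq S].
\]
For an atom $\{a\}$, let $w_\tau$ be the label of $a$, placed in the component $\chi$ or $\chi'$ of its site. For an atom $\{a,a'\}$, let $w_\tau$ be the tensor product of the two labels, placed in the component $\chi\otimes\chi'$. Since the labels are orthogonal, the vectors $w_\tau$ of a block are orthonormal, and $\ip{w_\tau}{(h_{\ell i}(S))_i}=\mathbf 1[\tau\subseteq S]$ for $S\in\mathcal S$.

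Let $\vec\tau$ range over tuples with one atom in each block of $I$. Write $u(\vec\tau)\in[b]^I$ for its sites, $c_{\vec\tau}=\prod_\ell c_{\tau_\ell}$ and $w_{\vec\tau}=\bigotimes_\ell w_{\tau_\ell}$. Let $\mathcal S_{\vec\tau}$ consist of the sets in $\mathcal S$ that contain all atoms of $\vec\tau$. Let $\Gamma_{\vec\tau}$ be the orthogonal projection onto the span of $\{R'Y_I(S):S\in\mathcal S_{\vec\tau}\}$, and put
\[
\Psi_{\vec\tau}=R\,\Pi^{u(\vec\tau)}\,\Gamma_{\vec\tau}.
\]
As $\Gamma_{\vec\tau}=\Gamma_{\vec\tau}R'$, this matrix is supported on pairs of indices that differ in every block outside $I$. After ordering the tensor factors by block, we may therefore regard
\[
v_I=b^{-(1-\alpha)|I|/2}\sum_{\vec\tau}c_{\vec\tau}\;w_{\vec\tau}\otimes\Psi_{\vec\tau}
\]
as a vector in $\mathcal H$. For $S\in\mathcal S_{\vec\tau}$ we have $\Gamma_{\vec\tau}Y_I(S)=R'Y_I(S)$. Hence $\ip{v_I}{\phi_\kappa(S)}=b^{-r}F_I(S)$ for all $S\in\mathcal S$.

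\emph{Bounding the norm.}
An independent set contains at most three atoms at each site. The matrix $\Psi_{\vec\tau}$ has operator norm at most $1$ and rank at most $|\mathcal S_{\vec\tau}|$. So
\[
\sum_{\vec\tau}\|\Psi_{\vec\tau}\|_F^2\le\sum_{\vec\tau}|\mathcal S_{\vec\tau}|\le p\,(3b)^{|I|}.
\]
Also $\|\Psi_{\vec\tau}\|_F\le\|\Pi^{u(\vec\tau)}\|_F$, and $\Psi_{\vec\tau}=0$ when $\mathcal S_{\vec\tau}$ is empty. So
\[
\sum_{\vec\tau}\|\Psi_{\vec\tau}\|_F^2\le\sum_{S\in\mathcal S}\ \sum_{\vec\tau:\,S\in\mathcal S_{\vec\tau}}\|\Pi^{u(\vec\tau)}\|_F^2\le p\,3^{|I|}\|\Pi\|_F^2\le3^{|I|}p^2 .
\]
Since $\min\{b^{|I|},p\}\le b^{(1-\alpha)|I|}p^\alpha$ and $c_{\vec\tau}^2\le4^{|I|}$, we get $\|v_I\|^2\le12^{|I|}p^{1+\alpha}$. By \eqref{eq:split}, the vector $v=\sum_I4^{r-|I|}\E[v_I]$ has the required inner products. Its norm is at most $(4+\sqrt{12})^rp^{(1+\alpha)/2}\le8^rp^{(1+\alpha)/2}$.
\end{proof}

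\subsubsection{Hiding the signal}\label{sec:signal}

Let $\Pr_*$ denote the distribution in which the exception in the second random choice is dropped, so that all labels are independent. The ideal run is still defined. Let $q=\lfloor\epsi^{-2+13\alpha}\rfloor$.

\begin{lemma}\label{lem:signal}
$\Pr_*[\,o\text{ lies in more than }q\text{ queries}\,]=O(\epsi^{2-14\alpha}Q/n)$.
\end{lemma}
\begin{proof}
Call the table \emph{balanced} if, for every set $S$ of at most $2kq$ context elements, each assignment of labels to $S$ is given by at most $2K(2M)^{-|S|}$ keys. The number of such keys is binomial with mean $K(2M)^{-|S|}\ge n^{1/3}$. By Chernoff's bound, the table is unbalanced with probability at most $(2Mn+1)^{2kq}e^{-n^{1/3}/3}\le\epsi^2$. Fix a balanced table.

Fix a main candidate $d$, and let $\mathcal E_d$ be the event that $d$ lies in more than $q$ queries. Let $P_1$ be the law of the run given $o=d$. Let $P_0$ be its law when the term $\lambda x_o\beta$ is deleted from \eqref{eq:V}. We show that
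\begin{equation}\label{eq:compare}
P_1(\mathcal E_d)\le2\epsi^{-\alpha}P_0(\mathcal E_d)+O(\epsi^2).
\end{equation}
This suffices. The law $P_0$ does not depend on $d$, and each query has at most $L$ main candidates, so $\sum_dP_0(\mathcal E_d)\le2QL/q$. Averaging \eqref{eq:compare} over the at least $n/2$ main candidates gives the lemma.

To prove \eqref{eq:compare}, condition on the keys and vectors of all other candidates. Replace $\xi_d$ by an unconditioned Gaussian, which changes probabilities by at most $e^{-b}$. Let $\delta=\lambda/\gamma=O(\epsi^{1-5\alpha})$. Under $P_\iota$, for $\iota\in\{0,1\}$, the only unknown in the answer to a query that contains $d$ and has context elements $S$ is
\[
X(S)=\ip{\xi_d}{\phi_{\kappa_d}(S)}+\iota\,\delta\beta(S).
\]
The answers to all other queries are already determined. If $a,a'\in S$ lie in the same part, multi-affinity gives $X(S)=X(S-a)+X(S-a')-X(S-a-a')$. So $X(S)$ is determined by the values of $X$ on at most $3^c$ independent subsets of $S$. Hence $\mathcal E_d$ is decided by an adaptive procedure, the same for both values of $\iota$, that evaluates $X$ on at most $3^cq$ independent sets. These sets involve at most $2kq$ elements in total.

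A \emph{clash} occurs if two of these elements have non-orthogonal labels under $\kappa_d$. For fixed $\xi_d$, the procedure is a decision tree that reads at most $2kq$ labels $T(\kappa_d,\cdot)$. As the table is balanced, each leaf is at most twice as likely as under independent uniform labels. A clash therefore has probability at most $2(2kq)^2/M=O(\epsi^2)$.

Now fix $\kappa_d$, and stop the procedure before any evaluation that would create a clash. Let $S_1,S_2,\dots$ be the evaluated sets, and let $\mathcal H_i$ be the span of their first $i$ feature vectors. Let $v_i\in\mathcal H_i$ be the shortest vector with $\ip{v_i}{\phi_{\kappa_d}(S_j)}=\beta(S_j)$ for all $j\le i$. It exists by Lemma~\ref{lem:interp}. Since $(2-13\alpha)(1+\alpha)\le2-11\alpha$,
\[
\delta^2\|v_i\|^2\le\delta^2\,64^r(3^cq)^{1+\alpha}=O(\epsi^\alpha)\le1 .
\]
The projection of $v_i$ onto $\mathcal H_{i-1}$ is $v_{i-1}$. Knowing the first $i$ values is equivalent to knowing the projection of $\xi_d+\iota\delta v_i$ onto $\mathcal H_i$.

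If $\mathcal H_i=\mathcal H_{i-1}$, step $i$ reveals nothing. Otherwise it reveals the coordinate $\zeta_i$ along a unit vector $u_i\in\mathcal H_i$ orthogonal to $\mathcal H_{i-1}$. Given the past, $\zeta_i$ is Gaussian with variance $1$ and mean $\iota\mu_i$, where $\mu_i=\delta\ip{v_i}{u_i}$ is determined by the past. On every path $\sum_i\mu_i^2\le1$. The log-likelihood ratio of $P_1$ to $P_0$ is
\[
\sum_i\mu_i(\zeta_i-\mu_i)+\frac12\sum_i\mu_i^2 .
\]
Under $P_1$, the first sum has moment generating function at most $e^{s^2/2}$. It exceeds $s=\alpha\ln(1/\epsi)$ with probability at most $e^{-s^2/2}\le\epsi^2$. Otherwise the likelihood ratio is at most $2\epsi^{-\alpha}$. Adding the probability of a clash proves \eqref{eq:compare}.
\end{proof}

\subsubsection{Hiding the opposite columns}\label{sec:columns}

Let $q'=\lceil\epsi^{-3}\rceil\ge q$ and $\Lambda=(2M)^{2Lq'}=\exp(\epsi^{-O(1)})$. Call an element \emph{heavy} if it lies in more than $q'$ queries of the ideal run. We use a standard second-moment comparison between $\Pr$ and $\Pr_*$.

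\begin{lemma}\label{lem:columns}
The probability that some element of $O^-$ is heavy, or that some query contains two elements of $O^-$, is $O(\epsi^{2-14\alpha}Q/n)$.
\end{lemma}
\begin{proof}
Declare one part in each pair of context parts to be \emph{free}. Condition on the first three random choices, except for the columns of the free parts and the positions of $O$ in them. The variables we condition on have the same law under $\Pr$ and $\Pr_*$. Under $\Pr_*$, the free columns are independent and uniform. Under $\Pr$, one uniformly random column in each free part is replaced by a \emph{prescribed} column, the negative of the column of $O$ in the other part of the pair.

The run is a function of the free columns. To answer a query $A$, it reads the entries $T(\kappa_d,a)$ with $d,a\in A$, at most $2L$ from each column. For an element $a$ of a free part, consider the first $2Lq'$ distinct entries read from its column, or all of them if fewer are read. Let $X_a$ be the product, over these entries, of $2M\cdot\mathbf 1[\text{the entry has its prescribed value}]$. Then $X_a\le\Lambda$. Under $\Pr_*$ each factor has conditional mean $1$, so every product of $X_a$'s over distinct elements has mean $1$.

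Suppose that $O$ occupies positions $(a_p)_p$ in the free parts $p$. For a history in which each $a_p$ lies in at most $q'$ answered queries, the likelihood ratio of $\Pr$ to $\Pr_*$ is exactly $\prod_pX_{a_p}$. Its average over positions is $\bar X=\prod_p\big(\frac1m\sum_{a\in p}X_a\big)$. We have $\E_*\bar X=1$. Expanding the square and using $X_a^2\le\Lambda X_a$ gives $\E_*\bar X^2\le(1+\Lambda/m)^k$. Hence
\begin{equation}\label{eq:second}
\E_*|\bar X-1|\le\sqrt{(1+\Lambda/m)^k-1}\le\epsi^3 .
\end{equation}

\emph{Heavy elements.}
For $o_j\in O^-$, let $\mathcal B_j$ be the event that $o_j$ becomes heavy and no element of $O^-$ becomes heavy strictly earlier. Choose the free parts to exclude part $j$, and stop the run just before answering the $(q'+1)$st query that contains $o_j$. On $\mathcal B_j$ the formula for the likelihood ratio applies, so by \eqref{eq:second},
\[
\Pr[\mathcal B_j]\le\E_*\big[\bar X\cdot\mathbf 1[o_j\text{ is heavy}]\big]\le\Pr\nolimits_*[o_j\text{ is heavy}]+\epsi^3 .
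\]
For $o_j=o$, use Lemma~\ref{lem:signal}. Under $\Pr_*$, any other $o_j\in O^-$ is independent of the run, so it is heavy with probability at most $2QL/(q'm)=O(k\epsi^3Q/n)$. Summing over $j$ gives $O(\epsi^{2-14\alpha}Q/n)$.

\emph{Two elements in one query.}
Consider the event that no element of $O^-$ is heavy and some query contains two given elements $o_i,o_j\in O^-$. We may assume $o_j\ne o$. Under $\Pr_*$, the element $o_j$ is independent of the run and of $o_i$, so the event has probability at most $q'L/m$. On this event the likelihood ratio is at most $\Lambda^k$. The total probability under $\Pr$, over all pairs, is at most $k^2\Lambda^kq'L/m\le\epsi^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Partition the cube $\{\xi:\|\xi\|_\infty\le b\}$ into $N=\exp(\epsi^{-O(1)})$ cells of diameter at most $\epsi^2$. A \emph{class} consists of a key and a cell. Regularity is symmetric under negation, so $(\kappa_o,-\xi_o)$ has the same law as the key and vector of a mirror candidate. With probability at least $1-\epsi^2$, it falls in a class of probability at least $\epsi^2/(KN)$. Every mirror candidate in this class is a twin, and their expected number is at least $m\epsi^2/(KN)\ge2n^{1/3}$. So there are at least $n^{1/3}$ twins, except with probability $O(\epsi^2)$.

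Suppose that this holds and that the event of Lemma~\ref{lem:columns} does not occur. The queries that meet $O^-$ contain at most $kq'L$ mirror candidates in total. The run does not depend on the choice of $o'$, so $o'$ is among them with probability at most $kq'L/n^{1/3}\le\epsi^2$.
\end{proof}

\subsection{Scope of the construction}\label{sec:scope}

\paragraph{Expected query counts.}
The proof uses $Q$ only to bound the expected number of queries under $\Pr_*$ and $P_0$. In both cases the oracle agrees on thin sets with $1-E_{[k]}(\theta(A))-P(\hat A)+\epsi^2\omega(|A|)$, for a multi-affine $P$ that is $o(k^{-3})$ on thin sets. This function is monotone and submodular, by the case analysis given for $W_j$. So Theorem~\ref{thm:lower} also holds when $Q$ bounds the expected number of queries on every instance.

\paragraph{Infeasible queries.}
The restriction on queries is essential for these instances. If $A$ is a subset of part $j$ with at least $L+2$ elements, then $f(A)$ equals a function of $|A|$ plus $W_j(\emptyset)\mathbf 1[o_j\in A]$. Binary search therefore finds all of $O$ with $O(k\log n)$ unrestricted queries.

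\section{A matching algorithm for \mon{} with feasible queries}

We assume $\epsi\le1/10$. The $1/4$-approximation algorithm of Chakrabarti and Kale \cite{CK} makes $O(n)$ queries, all $1$-feasible. It gives a number $\nu$ with $\opt\le\nu\le4\,\opt$, and we may assume $\nu>0$. Put
\[
C=80\big(1+\lceil\log_2(1/\epsi)\rceil\big),\qquad H=2C(1+\ln k).
\]

\paragraph{Description of the first phase.}
This phase contracts an independent set $Z$ so that the remaining marginal gains are small. It maintains upper bounds $u(d)\ge f(d|Z)$, starting with $Z=\emptyset$ and $u(d)=f(\{d\})$.

An \emph{attempt} with parameter $j\in[k]$ starts with $J=\emptyset$ and scans the elements $d\notin Z$. Whenever $u(d)\ge2C\nu/j$ and $(Z\cup J)+d$ is independent, it resets $u(d)=f(d|Z)$, and adds $d$ to $J$ if the new value is at least $C\nu/j$. The attempt succeeds and stops as soon as $|J|=j$. A uniformly random element of $J$ is then added to $Z$. The phase ends when the attempts for all $j\in[k]$ have failed with the current $Z$.

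\paragraph{Description of the second phase.}
Let $g(S)=f(S\cup Z)-f(Z)$, and work in the contraction $\mat/Z$ with its loops deleted. We maintain a base $A$, initially arbitrary, while a time $t$ runs from $\epsi$ to $1$. Let $R$ contain each element of $A$ independently with probability $t$. Define
\[
\Phi=\E\,g(R),\qquad w(d)=\E\,g(d|R-d).
\]
For $d\notin A$, let $a_d$ minimize $w(a)$ over the $a\in A$ for which $A-a+d$ is a base, and let $\Delta(d)=w(d)-w(a_d)$. Call $d$ \emph{improving} if $\Delta(d)\ge\epsi\nu/k$.

We query all subsets of $A$ at the start and whenever $A$ changes, so $w$ is always known on $A$. To \emph{check} $d$ is to compute $w(d)$ exactly, with at most $2^k$ queries, and to swap $d$ for $a_d$ if $d$ is improving.

Let $\sigma_0$ be the largest power of two that is at most $\epsi/H$. For each element $d$ and each precision $\sigma\in\{1,\frac12,\dots,\sigma_0\}$, run a Poisson clock of rate $48\sigma/(\sigma_0t)$. When it rings and $d\notin A$, put $\theta=w(a_d)+\epsi\nu/k$. If $\theta>u(d)$, then $d$ is not improving and we do nothing. Otherwise we proceed as follows.
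\begin{enumerate}
\item With probability $2^{-k}$, check $d$ and skip the next step.
\item Draw independent samples $X_i=g(d|R_i)$. Reject $d$ as soon as the running sum of $X_i-\theta-\sigma u(d)/2$ falls below $-u(d)/\sigma$. If $d$ survives $2^k$ samples, check it.
\end{enumerate}
At time $1$, return $Z\cup A$. All queries in both phases are $1$-feasible.

\paragraph{The analysis.}
We treat the two phases in turn.

\begin{lemma}\label{lem:phase1}
The first phase makes $O(n\log(2k)+k^3)$ queries. At its end, every independent set $S$ of $\mat/Z$ satisfies $\sum_{d\in S}u(d)\le H\nu$. With probability at least $9/10$, some base $O'$ of $\mat/Z$ satisfies $f(Z\cup O')\ge(1-\epsi)\opt-f(Z)/4$.
\end{lemma}
\begin{proof}
A reset that does not add $d$ to $J$ at least halves $u(d)$, starting from a value in $[\nu/k,\nu]$. This happens $O(\log(2k))$ times per element. Each of the $O(k^2)$ attempts makes at most $k$ other resets.

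At the end, no independent set of $\mat/Z$ has $j$ elements with $u(d)\ge2C\nu/j$. Otherwise one of them would extend the set $J$ of the failed attempt $j$, and that attempt would have added it. So the $j$th largest value of $u$ on $S$ is less than $2C\nu/j$. Summing over $j$ gives the second claim.

Order an optimal base $O$, and let $p(a)$ be the gain of $a\in O$ to its predecessors. Then $p(O)=\opt$, and $f(O')\ge p(O')$ for all $O'\subseteq O$. Maintain a base $O'\subseteq O$ of $\mat/Z$ as follows. When an attempt succeeds, extend $J$ to a base of $\mat/Z$ and take an exchange map $\pi$ from this base to $O'$. If $d$ is added to $Z$, remove $\pi(d)$ from $O'$.

Assign \emph{length} $C/j$ to such a step. It raises $f(Z)$ by at least $C\,\opt/j$, and it lowers $p(O')$ by at most $\opt/j$ in expectation. The total length $\tau$ therefore satisfies $\tau\le f(Z)/\opt\le1$. For $0\le i\le\lceil\log_2(1/\epsi)\rceil$, consider the steps that end at cumulative length at most $2^i\epsi$. Whether a step is among them is known before its random choice. Their expected total loss is thus at most $2^i\epsi\,\opt/C$. By Markov's inequality and a union bound, with probability at least $9/10$ the loss is at most $2^i\epsi\,\opt/8$ for every $i$. Taking the least $i$ with $\tau\le2^i\epsi$ bounds the whole loss by $\epsi\,\opt+f(Z)/4$.
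\end{proof}

\begin{lemma}\label{lem:phase2}
The second phase makes $O(n\sigma_0^{-2}\log(1/\epsi)+k4^k\epsi^{-2})$ queries in expectation. For any fixed base $O'$ of $\mat/Z$, with probability at least $9/10$ it ends with $g(A)\ge(1-1/e)g(O')-24\epsi\,\opt$.
\end{lemma}
\begin{proof}
Between swaps, $d\Phi/dt=\sum_{a\in A}w(a)\ge0$. Swapping $d$ for $a_d$ raises $\Phi$ by $t\,\E g(d|R-a_d)-t\,w(a_d)\ge t\Delta(d)$. As $\Phi\le\opt$, there are at most $k/\epsi^2$ swaps.

\emph{Queries.}
A ring for an improving element costs $O(2^k)$ queries and causes a swap with probability at least $2^{-k}$. These rings cost $O(k4^k\epsi^{-2})$ in expectation. For an element that is not improving, the running sum has drift at most $-\sigma u(d)/2$ and increments at least $-3u(d)/2$. By Wald's identity, the expected number of samples is at most $5/\sigma^2$. A check then happens with probability $O(2^{-k}/\sigma^2)$, so the ring costs $O(1/\sigma^2)$ in expectation. Each clock rings $48(\sigma/\sigma_0)\ln(1/\epsi)$ times in expectation. Summing over $d$ and $\sigma$ gives the first claim.

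\emph{Detection.}
Suppose that $\Delta(d)\ge\epsi\nu/k+\sigma u(d)$. The samples lie in $[0,u(d)]$, and the running sum $S_i$ has drift at least $\sigma u(d)/2$. By Hoeffding's lemma, $\exp(-4\sigma S_i/u(d))$ is a supermartingale. So $d$ is rejected with probability at most $e^{-4}<1/2$.

\emph{Approximation.}
Let $Y_t=e^t(g(O')-\Phi)/(\epsi\nu)$. Monotonicity and submodularity give $g(O')-\Phi\le\sum_{d\in O'}w(d)$. Using an exchange map from $O'$ to $A$, we find that between swaps
\[
\frac{dY_t}{dt}\le\sum_{d\in O'\setminus A}y_d,\qquad\text{where } y_d=\frac{e^t\Delta(d)}{\epsi\nu}.
\]
Call $d\in O'\setminus A$ \emph{small} if $\Delta(d)\le2\epsi\nu/k+2\sigma_0u(d)$. By Lemma~\ref{lem:phase1}, the small elements contribute at most $4e^t\le12$ to this sum.

Let $d\in O'\setminus A$ not be small. Since $\Delta(d)\le u(d)$, some precision satisfies $\Delta(d)/4\le\sigma u(d)\le\Delta(d)/2$, and the detection bound applies to it. Since $\sigma_0u(d)\le\epsi\nu$, the element $d$ is swapped in at rate at least
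\[
\frac{24\sigma}{\sigma_0t}\ \ge\ \frac{24}t\max\Big\{1,\frac{\Delta(d)}{4\epsi\nu}\Big\}\ \ge\ \frac2t\max\{1,ty_d\}.
\]
The swap lowers $Y_t$ by at least $ty_d$. It therefore lowers $e^{Y_t}$ by a fraction of at least $1-e^{-ty_d}\ge\frac12\min\{1,ty_d\}$. The product of this fraction and the rate is at least $y_d$, which cancels the contribution of $d$ to the drift. All other swaps only lower $Y_t$.

Hence $\exp(Y_t-12t)$ is a supermartingale, and $Y_1\le Y_\epsi+15$ with probability at least $1-e^{-3}\ge9/10$. At time $1$ we have $\Phi=g(A)$. In that case
\[
g(A)\ge(1-e^{\epsi-1})\,g(O')-15\epsi\nu/e\ge(1-1/e)\,g(O')-24\epsi\,\opt.\qedhere
\]
\end{proof}

\begin{theorem}
There is an algorithm for \mon{} that makes $O\big(n\epsi^{-2}\log^5(k/\epsi)+k4^k\epsi^{-2}\big)$ queries, all $1$-feasible, and finds a $(1-1/e-\epsi)$-approximation with probability at least $2/3$.
\end{theorem}
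\begin{proof}
We have $1/\sigma_0=O(\epsi^{-1}\log^2(k/\epsi))$, so the two lemmata bound the expected number of queries as claimed. Abort the run if it exceeds ten times this bound. With probability at least $7/10$, the run is not aborted and the conclusions of both lemmata hold. Then
\[
f(Z\cup A)\ge\frac1ef(Z)+\Big(1-\frac1e\Big)f(Z\cup O')-24\epsi\,\opt\ge\Big(1-\frac1e-25\epsi\Big)\opt,
\]
because $1/e\ge(1-1/e)/4$. Replacing $\epsi$ by $\epsi/25$ finishes the proof.
\end{proof}

\section{Conclusion}

On large ground sets, algorithms that evaluate marginal gains against feasible sets need about $1/\epsi^2$ queries per element to come within $\epsi$ of $1-1/e$ with constant probability, and about this many suffice. If some algorithm achieves $1-1/e$ under a matroid constraint with $O(n)$ queries, then it must query sets that are not $c$-feasible for any constant $c$.

We do not know whether such an algorithm exists, and Section~\ref{sec:scope} shows that our instances cannot rule it out. For guarantees in expectation, our lower bound has exponent $1$, while the algorithm of \cite{GKSS} has exponent $2$. Our instances also need $n$ exponential in a power of $1/\epsi$. A construction of polynomial size would raise the lower bound for the exact ratio to $n^{1+\Omega(1)}$.

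\end{document}
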